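\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calG}{\mathcal G}
\newcommand{\calT}{\mathcal T}
\newcommand{\calC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\title{The lasso path on a network with many sources and sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one source and one sink in an undirected graph with unique shortest paths, the LARS algorithm for the lasso is known to behave like the bi-directional Dijkstra algorithm. We extend this result to arbitrary balanced supplies on strongly connected directed graphs without negative cycles, allowing ties. The two shortest-path trees become a forest, from which arcs can also be removed. For integer lengths of either sign and any real supplies, we prove that the lasso fit has at most $n^2\Delta^2/4$ breakpoints, where $n$ is the number of vertices and $\Delta$ the diameter. A long-step form of LARS spends one iteration on each breakpoint. For $32\le\Delta\le n$, unweighted undirected graphs attain the bound up to a factor $n^{o(1)}$, so the worst case on such graphs is $n^{4-o(1)}$.
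\end{abstract}

{\small\textbf{Keywords:} shortest paths, transshipment, lasso, regularization paths.}

\section{Introduction}

Dijkstra's algorithm \cite{dijkstra} and Least Angle Regression (LARS) \cite{efron} both build a solution by adding one piece at a time. Dong, Taghvaei and Georgiou \cite{dtg20,dtg25} showed that the resemblance is exact for a lasso formulation of the shortest path problem: LARS grows shortest-path trees from the two terminals and stops when they meet \cite[Theorem 8]{dtg25}. Their theorem assumes an undirected graph, positive lengths, unique shortest paths from the terminals, and a single source and sink. They leave negative lengths open.

The same lasso is defined for any vector $y$ of supplies and demands, and it then relaxes the transshipment problem. With three terminals, however, arcs can already leave the active set, and LARS can continue after all the trees have connected. The number of steps is then no longer controlled by the number of arcs. For general designs it can be exponential \cite{mairal}.

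Our main contribution is a bound on this number that does not depend on $y$ (Theorem~\ref{thm:main}). On a strongly connected directed graph with integer lengths and no negative cycle, the lasso fit has at most $n^2\Delta^2/4$ breakpoints. The proof exhibits an integer that increases both when trees join and when they split. For the shortest path problem with negative integer lengths, it gives at most $8n\Delta$ breakpoints, which is a pseudo-polynomial answer, for directed graphs, to the question in \cite{dtg25}. Theorem~\ref{thm:main} also contains the two-terminal theorem for positive real lengths, without the assumptions of symmetry and uniqueness.

A second contribution is that both exponents are optimal (Theorem~\ref{thm:lower}). For large $n$ and $32\le\Delta\le n$, there are unweighted undirected graphs with $n^2\Delta^2\,2^{-O(\sqrt{\log n})}$ breakpoints. Some restriction on the lengths is necessary for a polynomial bound (Remark~\ref{rem:long}).

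What we count are the breakpoints of the fit, at which every solution path must bend. If the lasso solution is unique, these are exactly the kinks that LARS traverses. If there are ties, they correspond to the iterations of the long-step form of LARS in Section~\ref{sec:alg}. Other rules for resolving ties may take additional steps, which we do not bound.

The closest earlier treatment of many terminals is by Chapel et al.~\cite{chapel}, who follow the lasso path of the bipartite transport problem and report empirical running times. Agazzotti, Chambolle and Royer \cite{agazzotti} analyze a network simplex method for a fixed penalty. Klimm and Warode \cite{klimm} compute parametric quadratic flows in time polynomial in the number of breakpoints. The quadratic bound of \cite{bento} concerns the fused lasso on a line, which penalizes differences of vertex values and not flows. We know of no earlier bound for the present problem that is polynomial in $n$ and $\Delta$ and independent of $y$.

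Several tools come from elsewhere. The view of the lasso residual as a projection is standard \cite{tibshirani}, and our treatment of ties builds on Bringmann et al.~\cite{bringmann}. The increasing integer is a discrete relative of the interaction functionals of Glimm \cite{glimm} and Bony \cite{bony}. The lower bound uses a counter in the tradition of Zadeh \cite{zadeh} and Carstensen \cite{carstensen}, and a form of the threshold principle of Hochbaum and Queyranne \cite{hq}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lasso} states the lasso problem. Section~\ref{sec:lars} describes its solution path and the algorithm. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:lower} shows that the bound is nearly attained. Two constructions are deferred to the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and supplies}

Throughout, $\calG$ is a strongly connected directed graph with $n\ge2$ vertices, real arc lengths $w$, and no directed cycle of negative length. The distance from $u$ to $v$ is $d(u,v)$, and $\Delta=\max_{u,v}d(u,v)$ is the \emph{diameter}. An undirected edge is represented by two opposite arcs. The column of the incidence matrix $D$ for the arc $(u,v)$ is $\one_u-\one_v$.

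A \emph{supply vector} is any $y\in\R^n$ with $\sum_vy_v=0$. Vertices with $y_v>0$ are \emph{sources}, and those with $y_v<0$ are \emph{sinks}. We write $y(A)=\sum_{v\in A}y_v$, likewise for other vectors, and $z_+=\max(z,0)$.

\subsection{Potentials and shortest paths}

The polyhedron of \emph{potentials} is
\[
P=\{\pi\in\R^n:\ \pi_u-\pi_v\le w_{uv}\ \text{ for every arc }(u,v)\}.
\]
It contains $d(\cdot,t)$ for every vertex $t$. Each $\pi\in P$ satisfies $\pi_u-\pi_v\le d(u,v)\le\Delta$. An arc is \emph{tight} if its inequality holds with equality, and $\calT(\pi)$ is the set of tight arcs. A directed path of tight arcs is a shortest path. Conversely, if $\pi_u-\pi_v=d(u,v)$, then every shortest path from $u$ to $v$ is tight.

\section{Lasso formulation}\label{sec:lasso}

The transshipment problem is
\begin{equation}\label{eq:lp}
\min\{w^Tx:\ Dx=y,\ x\ge0\}.
\end{equation}
For $y=\one_s-\one_t$ it is the shortest path problem. Its lasso relaxation, with parameter $\lambda>0$, is
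\begin{equation}\label{eq:lasso}
\min_{x\ge0}\ \tfrac12\|y-Dx\|_2^2+\lambda\,w^Tx .
\end{equation}
In an undirected graph with positive lengths, a minimizer uses at most one of each pair of opposite arcs. Taking $\beta_e$ to be $w_e$ times the net flow on the edge $e$ then turns \eqref{eq:lasso} into the problem $\min\frac12\|y-Q\beta\|_2^2+\lambda\|\beta\|_1$ of \cite{dtg25}. The form \eqref{eq:lasso} remains convex when some lengths are negative.

\section{The LARS algorithm}\label{sec:lars}

\subsection{Optimality conditions}

Put $\tau=1/\lambda$, $f=\tau x$ and $\pi=\tau(y-Dx)$. The Karush--Kuhn--Tucker conditions for \eqref{eq:lasso} read
\begin{equation}\label{eq:kkt}
\pi\in P,\qquad Df=\tau y-\pi,\qquad f\ge0,\qquad \operatorname{supp}f\subseteq\calT(\pi).
\end{equation}
They are also the conditions for $\pi$ to be the Euclidean projection of $\tau y$ onto $P$. Hence \eqref{eq:kkt} is solvable for every $\tau\ge0$, and $\pi=\pi(\tau)$ is unique and continuous, although $f$ need not be unique. Summing \eqref{eq:kkt} over a set $A$ of vertices gives
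\begin{equation}\label{eq:balance}
\pi(A)=\tau\,y(A)\qquad\text{if no tight arc enters or leaves }A.
\end{equation}

\begin{lemma}[\bf Linear pieces]\label{lem:pieces}
The map $\pi(\cdot)$ is piecewise affine, with finitely many pieces, and is constant on the last piece. The tight set is constant in the interior of each piece. Every flow that solves \eqref{eq:kkt} at an endpoint of the piece is supported on that set.
\end{lemma}

\begin{proof}
A convex combination of two solutions $(\tau,\pi,f)$ of \eqref{eq:kkt} with the same tight set is again a solution with that tight set. So each of the finitely many tight sets occurs on an interval, and $\pi$ is affine there. Since $\sum_v\pi_v=0$ and $|\pi_u-\pi_v|\le\Delta$, the map is bounded, and hence constant on the last piece.

On a piece, the slack $w-D^T\pi$ is affine and nonnegative, so it has the same zero set $T$ at all interior points. The cone generated by the columns of $D$ indexed by $T$ is closed. Thus, at an endpoint, some solution $\tilde f$ is supported on $T$. Any other solution $f$ there has $Df=D\tilde f$ and $w^Tf=\pi^TDf=w^T\tilde f$. For the potential $\pi'$ at an interior point, it follows that
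\[
(w-D^T\pi')^Tf=(w-D^T\pi')^T\tilde f=0,
\]
so $f$ is supported on $T$.
\end{proof}

Let $0<\tau_1<\dots<\tau_N$ be the \emph{breakpoints}, at which the slope of $\pi$ changes, and put $\tau_0=0$. The fit $Dx=y-\lambda\pi(1/\lambda)$ is piecewise affine in $\lambda$ and bends exactly at the $N$ values $1/\tau_j$. Every lasso solution path must therefore bend at these values. Conversely, by Lemma~\ref{lem:pieces}, linear interpolation between any solutions at $\tau_j$ and $\tau_{j+1}$ gives solutions in between; compare \cite[Lemma 11]{bringmann}. The next lemma deals with the last piece.

\begin{lemma}[\bf Termination]\label{lem:stop}
We have $\tau\ge\tau_N$ if and only if $y=Dx^*$ for some $x^*\ge0$ supported on $\calT(\pi(\tau))$. Any such $x^*$ solves \eqref{eq:lp}. If $f$ solves \eqref{eq:kkt} at $\tau$, then $f+(\tau'-\tau)x^*$ solves it at every $\tau'\ge\tau$.
\end{lemma}

\begin{proof}
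Given $x^*$, the last assertion holds with $\pi$ unchanged, so $\tau\ge\tau_N$. Also, every feasible $x$ in \eqref{eq:lp} has $w^Tx\ge\pi^Ty=w^Tx^*$. Conversely, let $\tau\ge\tau_N$. Then $y-\pi(\tau)/\tau'$ lies in the closed cone generated by the tight columns for every $\tau'>\tau$. Let $\tau'\to\infty$.
\end{proof}

\subsection{LARS with long steps}\label{sec:alg}

The direction in step 1 below is the sign-constrained least squares direction of \cite[Theorem 4]{bringmann}. Step 2 follows it for as long as the fit remains affine, rerouting flow among tied paths if necessary.

\textbf{Algorithm 1.} Start at $\tau=0$ with a solution $(\pi,f)$ of \eqref{eq:kkt}. If $w\ge0$, take $\pi=0$ and $f=0$. Repeat the following steps.
\begin{enumerate}
\item Minimize $\|y-Dg\|_2^2$ over $g$ supported on $\calT(\pi)$, subject to $g_e\ge0$ whenever $f_e=0$. Put $a=y-Dg$ and $T=\{e\in\calT(\pi):(D^Ta)_e=0\}$.
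\item Maximize $\theta\ge0$ subject to $\pi+\theta a\in P$ and $Df'=(\tau+\theta)y-\pi-\theta a$, where $f'\ge0$ is supported on $T$.
\item If this linear program is unbounded, return a flow $x^*$ as in Lemma~\ref{lem:stop} and stop. Otherwise replace $(\tau,\pi)$ by $(\tau+\theta,\pi+\theta a)$, and let $f$ be a basic solution of \eqref{eq:kkt} there.
\end{enumerate}

\begin{proposition}[\bf One iteration per breakpoint]\label{prop:alg}
Algorithm 1 visits $\tau_0,\tau_1,\dots,\tau_N$ and stops after $N+1$ iterations.
\end{proposition}

\begin{proof}
Suppose $\tau=\tau_j$. Optimality in step 1 gives $(D^Ta)_e\le0$ on tight arcs, with equality if $f_e>0$ or $g_e\ne0$. Hence $(\pi+\theta a,f+\theta g)$ solves \eqref{eq:kkt} at $\tau+\theta$ for small $\theta>0$. So $a$ is the slope of the next piece and $T$ is its interior tight set.

The feasible values of $\theta$ in step 2 form an interval, and each of them satisfies $\pi(\tau+\theta)=\pi+\theta a$. By Lemma~\ref{lem:pieces}, the interval covers the whole piece. It cannot extend further, because the slope changes at the end of the piece.
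\end{proof}

\subsection{Numerical example}

Take the undirected path $v_1v_2v_3$ with lengths $1$ and $4$, and let $y=(-1,-4,5)$. The breakpoints are as follows.
\begin{center}
\begin{tabular}{ccl}
\hline
$\tau$ & $\pi(\tau)$ & event\\
\hline
$1/3$ & $(-1,-4,5)/3$ & $(v_1,v_2)$ joins\\
$7/15$ & $(-2,-5,7)/3$ & $(v_3,v_2)$ joins\\
$2/3$ & $(-2,-5,7)/3$ & $(v_1,v_2)$ leaves\\
$2$ & $(-2,-1,3)$ & $(v_2,v_1)$ joins\\
\hline
\end{tabular}
\end{center}
All terminals are connected at $\tau=7/15$, yet an arc is removed afterwards. Thus neither the absence of crossings nor the stopping rule of \cite{dtg25} carries over to three terminals.

\section{Relationship between lasso and Dijkstra}\label{sec:main}

\subsection{Shortest-path forests}

For nonnegative lengths, the lasso performs a forward search from the sources and a backward search from the sinks.

\begin{lemma}[\bf Search regions]\label{lem:balls}
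Let $w\ge0$ and let $(\pi,f)$ solve \eqref{eq:kkt}. Then $\pi_v>0$ if and only if $d(s,v)<\pi_s$ for some source $s$. In that case $\operatorname{supp}f$ contains a shortest path to $v$ from a source that maximizes $\pi_s-d(s,v)$. The symmetric statement holds for $\pi_v<0$, with paths from $v$ to sinks.
\end{lemma}

\begin{proof}
We always have $\pi_v\ge\pi_s-d(s,v)$. Suppose $\pi_v>0$, and let $A$ be the set of vertices that can reach $v$ within $\operatorname{supp}f$. No flow enters $A$, and $\pi\ge\pi_v$ on $A$. Hence $\tau y(A)\ge\pi(A)>0$, so $A$ contains a source $s$. The path from $s$ is tight, which gives $\pi_v=\pi_s-d(s,v)$. For $\pi_v<0$, reverse all arcs and signs.
\end{proof}

For $y=\one_s-\one_t$ and $w>0$, the radii of the two searches are explicit. Define $\rho(\tau),\sigma(\tau)\ge0$ by
\[
\sum_v(\rho-d(s,v))_+=\tau=\sum_v(\sigma-d(v,t))_+ .
\]
Both are continuous and strictly increasing. Let $\tau^*$ be the time at which $\rho+\sigma=d(s,t)$, and freeze both radii from then on. Put $p_v=(\rho-d(s,v))_+$ and $q_v=(\sigma-d(v,t))_+$.

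\begin{lemma}[\bf Two terminals]\label{lem:two}
In this setting $\pi(\tau)=p-q$. A flow solves \eqref{eq:kkt} if and only if it sends, along shortest paths, $p_v$ units from $s$ to each $v$, $q_v$ units from each $v$ to $t$, and $(\tau-\tau^*)_+$ units from $s$ to $t$. Moreover, $\tau_N=\tau^*$ and $N\le n-1$.
\end{lemma}

\begin{proof}
Since $\rho+\sigma\le d(s,t)$, the supports of $p$ and $q$ are disjoint. Put $\pi=p-q$. For an arc $(u,v)$, both $p_u-p_v$ and $q_v-q_u$ are at most $w_{uv}$, and their sum is $\pi_u-\pi_v$. If $p_u=0$ or $q_v=0$, one of the two terms is nonpositive. Otherwise their sum is $\rho+\sigma-d(s,u)-d(v,t)\le w_{uv}$. Hence $\pi\in P$.

We have $\pi_s-\pi_v=d(s,v)$ if $p_v>0$, and $\pi_v-\pi_t=d(v,t)$ if $q_v>0$. Also $\pi_s-\pi_t=d(s,t)$ if $\tau\ge\tau^*$. So the flows described use only tight arcs. They satisfy $Df=\tau y-\pi$ by the definition of the radii.

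Conversely, $\pi$ strictly decreases along tight arcs. Thus any solution decomposes into tight paths from vertices with $(Df)_v>0$ to vertices with $(Df)_v<0$. The former are among $s$ and the vertices of negative potential. The latter are among $t$ and the vertices of positive potential. No tight path leads from a negative potential to a positive one, so the amounts are forced.

The potential changes until $\tau^*$ and is constant afterwards. Every earlier breakpoint is a time at which a vertex other than $s,t$ enters one of the two disjoint balls. Hence $N\le n-1$.
\end{proof}

\subsection{Joining and crossing}

Now let the lengths be integers. For $\pi=\pi(\tau)$, define
\begin{align*}
\Phi(\tau)&=\sum_{\{u,v\}}\lfloor\pi_u-\pi_v\rfloor\,\lceil\pi_u-\pi_v\rceil,\\
\Psi(\tau)&=\sum_{\{u,v\}}(y_u-y_v)\big(\lfloor\pi_u-\pi_v\rfloor+\lceil\pi_u-\pi_v\rceil\big).
\end{align*}
The sums run over all unordered pairs of vertices, adjacent or not. Each summand is symmetric in $u$ and $v$. By Lemma~\ref{lem:pieces}, $\Phi$ and $\Psi$ are step functions with finitely many steps.

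Individual terms can decrease. The following proposition shows that the balance condition \eqref{eq:balance} keeps the sums from doing so.

\begin{proposition}[\bf Monotonicity]\label{prop:mono}
For integer lengths, $\Phi$ and $\Psi$ are nondecreasing on $(0,\infty)$. At every breakpoint $\tau$, we have $\Phi(\tau+)>\Phi(\tau-)$ and $\Psi(\tau+)>\Psi(\tau-)$.
\end{proposition}

\begin{proof}
Fix $\tau>0$ and let $\pi=\pi(\tau)$. Write $u\sim v$ if $\pi_u-\pi_v\in\Z$. Let $a^+$ and $a^-$ be the right and left derivatives of the path at $\tau$, and let $a$ denote either one.

Divide each class of $\sim$ into \emph{blocks} according to the value of $a$. At nearby times on the corresponding side of $\tau$, two potentials differ by an integer exactly when their vertices lie in the same block. Since the lengths are integers, no tight arc enters or leaves a block at those times. So \eqref{eq:balance} holds for each block $A$ on an interval with endpoint $\tau$. Differentiating, and passing to the endpoint, gives
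\begin{equation}\label{eq:block}
y(A)=|A|\,a_A,\qquad \pi(A)=\tau|A|\,a_A,
\end{equation}
where $a_A$ is the common value of $a$ on $A$.

The terms of $\Phi$ and $\Psi$ that can change on this side are those with $u\sim v$ and $a_u\ne a_v$. Order such a pair so that $a_u>a_v$, and let $h=\pi_u-\pi_v\in\Z$. As a real number $z$ increases through $h$, the product $\lfloor z\rfloor\lceil z\rceil$ takes the values
\[
h(h-1),\qquad h^2,\qquad h(h+1),
\]
while $\lfloor z\rfloor+\lceil z\rceil$ takes the values $2h-1$, $2h$, $2h+1$. On either side, therefore, the pair contributes $\pi_u-\pi_v$ to the jump of $\Phi$ and $y_u-y_v$ to the jump of $\Psi$.

For two blocks $A,B$ of the same class, \eqref{eq:block} yields
\[
\sum_{u\in A,\,v\in B}(\pi_u-\pi_v)=\tau\sum_{u\in A,\,v\in B}(y_u-y_v)=\tau|A||B|(a_A-a_B).
\]
Put $J^\pm=\sum_{\{u,v\}:\,u\sim v}|a^\pm_u-a^\pm_v|\ge0$. Summing over pairs of blocks, we obtain
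\begin{align*}
\Phi(\tau+)-\Phi(\tau)&=\tau J^+,&\Phi(\tau)-\Phi(\tau-)&=\tau J^-,\\
\Psi(\tau+)-\Psi(\tau)&=J^+,&\Psi(\tau)-\Psi(\tau-)&=J^-.
\end{align*}
This proves monotonicity. If $J^+=J^-=0$, each class $C$ is a single block on both sides. Then \eqref{eq:block} gives $a^+=a^-=y(C)/|C|$ on $C$, so $\tau$ is not a breakpoint.
\end{proof}

\subsection{Main result}

\begin{theorem}[\bf Many terminals]\label{thm:main}
Let $\calG$ be strongly connected with no negative cycle, and let $y$ be any real supply vector. Algorithm 1 computes a solution path of \eqref{eq:lasso} and a solution of \eqref{eq:lp} in $N+1$ iterations. At each breakpoint, its flow is supported on a forest whose directed paths are shortest paths. It terminates at the first time the tight arcs can carry $y$. Moreover:
\begin{enumerate}
\item[(i)] If the lengths are integers, of either sign, then
\[
N\le\tfrac14\,n^2\Delta^2 .
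\]
\item[(ii)] If both the lengths and the supplies are integers, then $N\le4n\Delta\|y\|_1$. In particular, $N\le8n\Delta$ for $y=\one_s-\one_t$.
\item[(iii)] If the lengths are positive reals and $y=\one_s-\one_t$, then $N\le n-1$. There is a solution path that grows a shortest-path tree out of $s$ and one into $t$, removes no arc while $\lambda>0$, and has its last breakpoint when the two search radii sum to $d(s,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The general assertions follow from Lemmas~\ref{lem:pieces} and~\ref{lem:stop} and Proposition~\ref{prop:alg}. A basic flow uses linearly independent columns of $D$, and these form a forest of tight arcs.

For (i), $\Phi$ is a nonnegative integer. By Proposition~\ref{prop:mono}, it gains at least $1$ at each breakpoint. Since $\Delta$ is an integer, $\lfloor z\rfloor\lceil z\rceil\le\Delta|z|$ for $|z|\le\Delta$. The potentials lie in an interval of length $\Delta$, and each point of that interval separates at most $n^2/4$ pairs. Hence
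\[
\Phi\le\Delta\sum_{\{u,v\}}|\pi_u-\pi_v|\le\tfrac14n^2\Delta^2 .
\]

For (ii), $\Psi$ is an integer that gains at least $1$ at each breakpoint, and
\[
|\Psi|\le2\Delta\sum_{\{u,v\}}|y_u-y_v|\le2\Delta n\|y\|_1 .
\]

For (iii), apply Lemma~\ref{lem:two}, routing along fixed shortest-path trees and a fixed shortest path from $s$ to $t$. The resulting flow $f$ is nondecreasing in $\tau$ on every arc.
\end{proof}

If shortest paths from $s$ and to $t$ are unique, Lemma~\ref{lem:two} shows that the lasso solution is unique. Part (iii) then gives \cite[Theorem 8]{dtg25}.

\begin{remark}[\bf Running time]
For integer lengths and rational $y$, the whole path can be computed in time polynomial in $\Delta$ and the input size. Indeed, by \eqref{eq:balance}, on each piece $\pi_v=(\tau y(C)+j_v)/|C|$, where $C$ is the component of $v$ in the tight graph and $j_v$ is an integer with $|j_v|\le n\Delta$. So all breakpoints have polynomial bit length. The initialization and each iteration then consist of linear and convex quadratic programs of polynomial size, which are solvable in polynomial time \cite{ktk}.
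\end{remark}

\section{Networks with many breakpoints}\label{sec:lower}

We build a counter out of difference constraints and then realize it in an unweighted graph.

Let $U$ be a finite set of variables, and let $o\notin U$ be a \emph{ground} with $z_o=0$. A \emph{system of height $H$} is a list $\calC$ of inequalities $z_u-z_v\le\eta$, with distinct $u,v\in U\cup\{o\}$ and integers $|\eta|\le H$. We require that it contain an inequality for $(u,o)$ and one for $(o,u)$, for every $u\in U$, and that its solution set $Z$ be nonempty. Thus $Z\subseteq[-H,H]^U$.

Fix an integer $K\ge2$ and a vector $b\in K^{-1}\Z^U$. Differentiable convex functions $q_u:\R\to\R$ have \emph{slopes $b$} if $q_u'(1/K)=b_u$. They have \emph{mass $M$} if $q'_u$ is $M_u$-Lipschitz on $[-H,H]$, with $M_u>0$ and $\sum_uM_u=M$. For $c\in\R^U$, consider
\begin{equation}\label{eq:model}
\min_{z\in Z}\ \sum_{u\in U}\big(\lambda q_u(z_u)-c_uz_u\big).
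\end{equation}
The next two propositions are proved in Appendices~\ref{app:real} and~\ref{app:counter}. Their implied constants are absolute.

\begin{proposition}[\bf Realization]\label{prop:real}
Given a system of height $H$, vectors $b,c$ as above, and an integer $\ell\ge\max(H,2)$, put
\[
S=|\calC|\,\ell+|U|K+\|b\|_1/\ell .
\]
There exist a connected, simple, unweighted undirected graph with $O(S)$ vertices and diameter at most $16\ell$, a supply vector $y$, vertices $u_0$ for $u\in U$, and functions $q_u$ with slopes $b$ and mass $O(S)$, with the following property. For every $\lambda\in[1,2]$, the vector $(\pi_{u_0}(1/\lambda))_{u\in U}$ solves \eqref{eq:model}.
\end{proposition}

\begin{proposition}[\bf Counter]\label{prop:counter}
Let $k\ge1$, $r\ge0$ and $R,K\ge2$ be integers. There exist a system of height $R^r$ with $O(R(k+r)^2)$ variables and inequalities, vectors $b\in K^{-1}\Z^U$ and $c\in\R^U$ with $\|b\|_1\le2\cdot3^r2^k/K$, a variable $u^*$, and $2^kR^r$ values of $\lambda$ in $[1,2]$, with the following property. Let the functions $q_u$ have slopes $b$ and mass $M$, and, if $r\ge1$, suppose that
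\begin{equation}\label{eq:mass}
(8R)^{r+1}M\le2^k/K .
\end{equation}
Then, as $\lambda$ runs through these values in increasing order, the solutions of \eqref{eq:model} satisfy $z_{u^*}\le1/K$ and $z_{u^*}>1/K$ alternately.
\end{proposition}

The counter has $k$ binary digits and $r$ digits in base $R$. The binary digits use slopes ranging from about $1/n$ to about $n\Delta$, and supply a factor close to $n^2\Delta$. The other digits move through distances approaching $\Delta$, and supply the remaining factor.

\begin{theorem}[\bf Sharpness]\label{thm:lower}
There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $32\le\Delta\le n$. Some connected, simple, unweighted undirected graph with at most $n$ vertices and diameter at most $\Delta$ has a supply vector for which
\[
N\ge n^2\Delta^2\,2^{-C\sqrt{\log n}} .
\]
In particular, the maximum of $N$ over unweighted undirected graphs with at most $n$ vertices is $n^{4-o(1)}$.
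\end{theorem}

\begin{proof}
Take
\[
R=2^{\lceil\sqrt{\log_2n}\rceil},\quad K=\lfloor n/R^2\rfloor,\quad
\ell=\min(\lfloor\Delta/16\rfloor,K),\quad r=\max(0,\lfloor\log_R\ell\rfloor-9),
\]
and let $k$ be the largest integer with $2^k\le K^2\ell/R^2$. For large $n$ we have $k\ge1$, $R\ge32$ and $k+r=O(\log n)$. Also
\[
K\ge\frac n{2R^2},\qquad \ell\ge\max\Big(2,\frac\Delta{2R^2}\Big),\qquad
\frac{\ell}{R^{10}}\le R^r\le\ell,\qquad 2^r\le R .
\]
Apply Proposition~\ref{prop:real} to the system of Proposition~\ref{prop:counter}. Since $3^r\le R^2$, we have $\|b\|_1\le2K\ell$, and so $S=O(KR\log^2n)=o(n)$. For large $n$, both the number of vertices and the mass $M$ are at most $n$. The diameter is at most $16\ell\le\Delta$.

If $r\ge1$, then $\ell\ge R^{r+9}$, and
\[
\frac{2^k}K\ge\frac{K\ell}{2R^2}\ge\frac{nR^{r+5}}4\ge8R^{r+4}n\ge(8R)^{r+1}M .
\]
So \eqref{eq:mass} holds. One coordinate of $\pi$ therefore alternates about $1/K$ at $2^kR^r$ successive times. An affine piece contains at most two of these times. Hence
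\[
N+1\ge2^{k-1}R^r\ge\frac{K^2\ell^2}{4R^{12}}\ge\frac{n^2\Delta^2}{64R^{20}},
\]
which proves the bound. For the last assertion, take $\Delta=n$ and compare with Theorem~\ref{thm:main}(i).
\end{proof}

\section{Concluding remarks}

With many terminals, LARS remains a search along shortest paths, but it can undo earlier steps. For integer lengths, the number of breakpoints is nevertheless bounded in terms of the graph alone, and the bound has the correct exponents when $32\le\Delta\le n$. We do not know whether the factor $2^{-O(\sqrt{\log n})}$ in Theorem~\ref{thm:lower} can be replaced by a constant. Our treatment of negative lengths does not cover negative undirected edges, since such an edge is a negative cycle in \eqref{eq:lp}.

\appendix
\section{Proof of Proposition~\ref{prop:real}}\label{app:real}

\textbf{The graph.} For each $u\in U\cup\{o\}$, take a path $u_{-\ell},\dots,u_\ell$, and give $u_j$ the \emph{offset} $j$. For $u\in U$ we shall also add leaves. A leaf has an integer offset in $[-\ell,\ell]$ and is attached to a path vertex whose offset differs from its own by $1$. The path and its leaves form the \emph{body} of $u$.

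For each inequality $z_u-z_v\le\eta$, join $u_\ell$ to $v_{-\ell}$ by a \emph{rope}, which is a path of $2\ell+\eta$ edges with new interior vertices. Call the resulting graph $\calG_0$. The graph $\calG$ consists of two copies of $\calG_0$ glued at $o_0$.

Any rope vertex is within $3\ell/2$ of a body. Any vertex in the body of $u\in U$ is within $2\ell+1$ of $u_\ell$, and $u_\ell$ is within $4\ell$ of $o_0$. So all vertices are within $8\ell$ of $o_0$, and the diameter is at most $16\ell$.

We put opposite supplies on the two copies and supply $0$ at $o_0$. By uniqueness of the projection, $\pi$ takes opposite values on the two copies. Its restriction to $\calG_0$ therefore minimizes
\begin{equation}\label{eq:half}
\tfrac\lambda2\|\pi\|_2^2-y^T\pi
\end{equation}
over the polytope $P_0$ of potentials on $\calG_0$ with $\pi_{o_0}=0$.

\textbf{Rigid bodies.} Orient each body edge from the higher to the lower offset. Define
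\[
\Gamma(\pi)=\sum_{\text{body edges }(v,v')}(1-\pi_v+\pi_{v'}),
\]
which is nonnegative on $P_0$. On the face $F=\{\Gamma=0\}$, a vertex of offset $j$ in the body of $u$ has potential $z_u+j$, where $z_u=\pi_{u_0}$. The ropes force $z\in Z$.

Conversely, let $z\in Z$, and consider a rope of length $\ell'=2\ell+\eta$ from $u_\ell$ to $v_{-\ell}$. Its ends have potentials $A=\ell+z_u\ge0$ and $-B=z_v-\ell\le0$, with $A+B\le\ell'$. Giving its $i$th vertex the potential
\[
(A-i)_+-(B-\ell'+i)_+
\]
is feasible and minimizes the absolute value at every vertex. In particular, $F$ is nonempty. The least contribution of the interior of the rope to $\frac12\|\pi\|_2^2$ is $\psi(A)+\psi(B)$, where $\psi(A)=\frac12\sum_{i\ge1}(A-i)_+^2$.

Choose the supplies so that, on $P_0$,
\[
-y^T\pi=\Lambda\,\Gamma(\pi)-\sum_{u\in U}c_u\pi_{u_0}+\text{constant}.
\]
For large $\Lambda$, the minimizer of \eqref{eq:half} lies in $F$ for every $\lambda\in[1,2]$. To see this, write $\pi\in P_0\setminus F$ as $(1-\theta)\pi'+\theta\pi''$, where $\theta>0$, $\pi'\in F$, and $\pi''$ is a convex combination of vertices of $P_0$ outside $F$. Replacing $\pi$ by $\pi'$ lowers $\Gamma$ by at least a fixed positive multiple of $\theta$. It changes the rest of the objective by $O(\theta)$, uniformly in $\pi$ and $\lambda$.

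Minimizing over the ropes now shows that $z$ solves \eqref{eq:model} with
\[
q_u(z)=\tfrac12\sum_{v\text{ in the body of }u}(z+j_v)^2+d_u^+\psi(\ell+z)+d_u^-\psi(\ell-z).
\]
Here $j_v$ is the offset of $v$, and $d_u^\pm$ is the number of ropes attached at $u_{\pm\ell}$. These functions are convex and differentiable. On $[-H,H]$, a Lipschitz constant for $q_u'$ is the size of the body plus $2\ell(d_u^++d_u^-)$.

\textbf{The slopes.} Before leaves are added, the slope $b_u^0=q_u'(1/K)$ lies in $K^{-1}\Z$ and is $O((d_u^++d_u^-)\ell^2)$ in absolute value. A leaf of offset $j$ adds $j+1/K$ to the slope. Let $J$ be the least integer with
\[
J\ge\frac{|b_u-b_u^0|}{\ell-1},\qquad J\equiv K(b_u-b_u^0)\pmod K .
\]
Then $b_u-b_u^0-J/K$ is an integer of absolute value at most $J\ell$. It is therefore a sum of $J$ offsets in $[-\ell,\ell]$, and adding these leaves gives the slope $b_u$.

The total number of leaves is $O(|U|K+\|b\|_1/\ell+|\calC|\ell)$. Since $|\calC|\ge2|U|$, both the number of vertices and the mass are $O(S)$. \qed

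\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Put $\alpha=1/K$. We first reduce \eqref{eq:model} to an integer problem, by a form of the threshold principle \cite{hq}.

\begin{lemma}[\bf Rounding]\label{lem:round}
Let $z$ solve \eqref{eq:model}, and put $p_u=\lceil z_u-\alpha\rceil$. Define $G_u:\Z\to\R$, up to a constant, by
\[
G_u(j+1)-G_u(j)=\lambda q_u'(j+\alpha)-c_u .
\]
Then $p$ minimizes $E(p)=\sum_uG_u(p_u)$ over $Z\cap\Z^U$.
\end{lemma}

\begin{proof}
The rounding map is monotone, fixes $0$, and commutes with integer translations. Hence $p\in Z$, and every inequality tight at $z$ is tight at $p$. Put $\xi_u=\lambda q_u'(z_u)-c_u$. The point $z$ minimizes the linear function with coefficients $\xi$ over $Z$. So does $p$, since it lies in the smallest face containing $z$.

We have $p_u-1+\alpha<z_u\le p_u+\alpha$, so $\xi_u$ lies between the two increments of $G_u$ adjacent to $p_u$. By convexity, $E(p')-E(p)\ge\xi^T(p'-p)\ge0$ for all $p'\in Z\cap\Z^U$.
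\end{proof}

For $-H\le j<H$ and $\lambda\in[1,2]$, write
\begin{equation}\label{eq:err}
G_u(j+1)-G_u(j)=\lambda b_u-c_u+e_u(j).
\end{equation}
The error satisfies $e_u(j)\le0$ for $j\le0$, and $|e_u(j)|\le2M_u|j|$. In particular, $e_u(0)=0$.

\textbf{Parameters.} There are levels $i=0,\dots,k+r-1$. Each has a base $R_i$, a stride $L_i$, a slope $B_i$ and a time step $\delta_i$. With $\delta_{k+r}=1$, they are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $R_i$ & $L_i$ & $B_i$ & $\delta_i/\delta_{i+1}$\\
\hline
fine levels, $i<k$ & $2$ & $1$ & $2^i/K$ & $2^{-k-4}$\\
coarse levels, $i\ge k$ & $R$ & $R^{i-k}$ & $2\cdot3^{i-k}2^k/K$ & $1/(8R)$\\
\hline
\end{tabular}
\end{center}
Note that $(R_j-1)L_j\le L_i$ for $j<i$. Put
\[
\bar B_i=\sum_{j<i}B_j,\qquad \epsilon_i=\sum_{j<i}(R_j-1)\delta_j,\qquad \Theta=\epsilon_{k+r}.
\]
At fine levels $B_i-\bar B_i=1/K$, and at coarse levels $\bar B_i<B_i/2$. Also $\bar B_{k+r}<3^r2^k/K$.

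By induction, $\epsilon_{i+1}\le R_i\delta_i$. Hence $\epsilon_i\le\delta_i/8$ for all $i$, and $\epsilon_i\le2^{-k-3}\delta_i$ at fine levels. It follows that the \emph{margin}
\[
\mu_i=\tfrac12\delta_i(B_i-\bar B_i)-B_i\epsilon_i
\]
is positive at fine levels and at least $\delta_iB_i/8$ at coarse levels. At a coarse level we have $\delta_i\ge(8R)^{-r}L_i$, so \eqref{eq:mass} gives
\begin{equation}\label{eq:margin}
\delta_iB_k\ge16RML_i,\qquad \mu_i\ge2RML_i .
\end{equation}

\textbf{The system.} Level $i$ has two variables $(i,+)$ and $(i,-)$, called \emph{wheels}. Each is constrained to $[0,(R_i-1)L_i]$. Put
\[
\vartheta^+=\lambda-1,\qquad \vartheta^-=1+\Theta-\lambda,\qquad
\kappa_i=B_i(\Theta-\epsilon_i)-\tfrac12\delta_i(B_i-\bar B_i).
\]
For $\omega=(i,\pm)$, take $b_\omega=\mp B_i$, and choose the constant $c_\omega$ so that, for all $\lambda$,
\begin{equation}\label{eq:own}
\lambda b_\omega-c_\omega=\kappa_i-B_i\vartheta^\pm .
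\end{equation}

The remaining variables are \emph{links} $g=(\omega,u,l)$. There is one for each wheel $\omega=(i,\pm)$, each $l\in\{0,\dots,R_i-2\}$, and each $u$ that is either the ground or a lower wheel $(j,\mp)$ of the opposite sign, $j<i$. Its constraints are
\[
z_g\le z_u,\qquad z_g\le z_\omega-lL_i,\qquad |z_g|\le H=R^r .
\]
We take $b_g=0$ and
\[
c_g=\begin{cases}\delta_iB_j&\text{if }u=(j,\mp),\\ \delta_i(B_i-\bar B_i)&\text{if }u=o.\end{cases}
\]
For fixed $\omega$ and $l$, these coefficients sum to $\delta_iB_i$. The system is feasible, with all wheels at $0$ and all links at $-H$. Its size and the norm $\|b\|_1=2\bar B_{k+r}$ are as claimed.

\textbf{The times.} For digits $h_i\in\{0,\dots,R_i-1\}$, take
\[
\lambda=1+\sum_ih_i\delta_i .
\]
These $2^kR^r$ values lie in $[1,2]$. Since $\epsilon_i<\delta_i$, they are ordered lexicographically, with $h_0$ the least significant digit. So $h_0$ alternates between $0$ and $1$.

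Put $h_i^+=h_i$ and $h_i^-=R_i-1-h_i$, so that $\vartheta^\pm=\sum_ih_i^\pm\delta_i$. We claim that every integer minimizer $p$ of $E$ satisfies
\begin{equation}\label{eq:claim}
p_{(i,\pm)}=h_i^\pm L_i\qquad\text{for all }i .
\end{equation}
By Lemma~\ref{lem:round}, this proves the proposition with $u^*=(0,+)$.

\textbf{Every link is at its upper bound.} Let $g=(\omega,u,l)$, with $\omega$ at level $i$, and suppose that
\[
p_g<\min(p_u,\,p_\omega-lL_i).
\]
Raising $p_g$ by one is feasible and changes $E$ by $-c_g+e_g(p_g)$. This is negative if $p_g\le0$. If $p_g\ge1$, then $p_u\ge2$, so both $u$ and $\omega$ are coarse wheels and $p_g<L_i$. In that case \eqref{eq:margin} gives $e_g(p_g)\le2ML_i<\delta_iB_k\le c_g$, and the change is again negative.

Thus $p_g=\min(p_u,p_\omega-lL_i)$ at every minimizer. From now on we regard $E$ as a function of the wheels alone, with the links set to these values.

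\textbf{Every wheel shows its digit.} We prove \eqref{eq:claim} by downward induction on $i$. Fix $\omega=(i,\pm)$, and keep the other wheels at their values in the minimizer. Consider raising $\omega$ from an integer $\nu$ to $\nu+1$, where $lL_i\le\nu<(l+1)L_i$ and $0\le l\le R_i-2$. Apart from the errors in \eqref{eq:err}, the change in $E$ has three parts.
\begin{enumerate}
\item The wheel itself contributes \eqref{eq:own}.
\item A link from a higher wheel $(j,\mp)$ to $\omega$, with index $l'$, has the value $\min(\nu,(h_j^\mp-l')L_j)$ by induction. Since $0\le\nu<L_j$, it rises exactly when $l'<h_j^\mp$. These links contribute $-B_i\sum_{j>i}h_j^\mp\delta_j$.
\item A link $(\omega,u,l')$ has the value $\min(p_u,\nu-l'L_i)$, where $0\le p_u\le L_i$. It rises if $l'>l$ and does not rise if $l'<l$. For $l'=l$, the link to the ground does not rise, and the others may or may not. These links contribute $-\delta_iB_i(R_i-2-l)-\zeta\delta_i\bar B_i$ for some $\zeta\in[0,1]$.
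\end{enumerate}
Using $h_j^++h_j^-=R_j-1$ and the definition of $\kappa_i$, the three parts sum to
\[
\delta_iB_i\big(l+\tfrac12-h_i^\pm\big)+\big(\tfrac12-\zeta\big)\delta_i\bar B_i-B_i\sum_{j<i}h_j^\pm\delta_j .
\]
This is at least $\mu_i$ if $l\ge h_i^\pm$, and at most $-\mu_i$ if $l<h_i^\pm$.

It remains to bound the errors. Every variable that rises starts at $\nu$ or at $\nu-l'L_i$ for some $0\le l'\le R_i-2$. At a fine level all of these values are $0$, so the errors vanish. At a coarse level they are less than $RL_i$ in absolute value, so the total error is less than $2RML_i\le\mu_i$ in absolute value.

In both cases, $E$ strictly decreases as $\omega$ moves toward $h_i^\pm L_i$ from either side. This proves \eqref{eq:claim}. \qed

\begin{remark}[\bf Long edges]\label{rem:long}
Take $r=0$ and $R=K=\ell=2$, so that no condition on the mass is needed. If edges may have arbitrary positive integer lengths, a leaf of any nonzero integer offset $j$ can be attached to $u_0$ by an edge of length $|j|$. Appendix~\ref{app:real} applies with $|j|$ in place of $1$ in the corresponding term of $\Gamma$, and at most two leaves per body now give the required slope. This yields undirected graphs with $O(k^2)$ vertices and $N\ge2^{k-1}-1$. Hence no bound polynomial in $n$ alone holds for arbitrary lengths and supplies.
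\end{remark}

\end{document}
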